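\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of NP-completeness of Envy-free and Exchange-stable Seat Arrangement Problems on Grid Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the {\em Seat Arrangement Problem}, agents with preferences over one another are placed on the vertices of a graph.
Kawase and Miyazaki proved that, for each fixed $\ell\geq 2$, it is NP-complete to decide whether an $\ell\times m$ grid admits an envy-free arrangement, even for binary preferences, and NP-complete to decide whether it admits an exchange-stable one.
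Their proof consists of five separately analyzed reductions.
We derive both results from one construction and one lemma about grids, by an argument that is the same for every $\ell\geq 1$.
For exchange-stability, only the three utility values $-4$, $0$, and $1$ are needed.
\end{abstract}

\section{Introduction}

An instance of the {\em Seat Arrangement Problem} \cite{BHJ} consists of a set of agents and a {\em seat graph} with as many vertices as there are agents.
Every agent gives a numerical value to every other agent, and once all are seated, he receives the total value of his neighbors.
He {\em envies} another agent if trading seats with that agent would raise this total.
An arrangement is {\em envy-free} if there is no envy, and {\em exchange-stable} if there is no mutual envy.
The two corresponding existence problems are called EFA and ESA.

Both are NP-complete on paths \cite{BCW, CCR}.
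Kawase and Miyazaki \cite{KM} proved that the same is true on $\ell\times m$ grids for every $\ell\geq 2$, with binary preferences in the case of EFA.
They treat EFA separately for $\ell=2$ and $\ell\geq 3$, and ESA separately for $\ell=2$, $\ell=3$, and $\ell\geq 4$.
The three proofs for ESA take up most of their paper.

{\bf Our contributions.}
We give a short proof of all these results, which also covers $\ell=1$.
For EFA (Theorem~\ref{thm:ef}) we keep the construction of \cite{KM}, with one extra column, and merge its cases into Lemma~\ref{lem:back}: if every agent who has a favorite sits next to one, then the input graph has a Hamiltonian path.
The main simplification concerns ESA (Theorem~\ref{thm:es}), which we deduce from the same lemma, with the same agents and the same grid.

In \cite{KM}, stability forces a special agent $s$ to be enclosed by auxiliary agents, of whom there are three or four, and anyone who lacks a favorite neighbor then wants the seat of $s$.
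This causes two difficulties.
First, the auxiliary agents may enclose other agents too, and those escape all constraints.
Their possible number depends on $\ell$, and every geometric argument must be redone to allow for them.
Second, ordinary neighbors have value $-1$, so boundary seats are attractive and the intended arrangement must be checked agent by agent.

We instead tie $s$ to a single agent $t$, the last agent on the Hamiltonian path, and make $t$ as valuable as a favorite.
An agent could now escape his constraint only by sitting next to $t$.
But those seats are all taken by $s$ and by the agents whose only favorite is $t$, so nobody escapes.
Ordinary neighbors keep the value $0$, so the boundary needs no attention.

{\bf Related work.}
The model is due to Bodlaender et al.~\cite{BHJ}.
Ceylan et al.~\cite{CCR} prove NP-hardness of EFA and ESA on paths and cycles.
As noted in \cite{BCW}, their reduction for ESA on paths uses six utility values; the case $\ell=1$ of Theorem~\ref{thm:es} uses three.
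Berriaud et al.~\cite{BCW} give simpler proofs for EFA on paths and cycles, and the representation of a vertex by three agents $x_i,y_i,z_i$ is theirs.
They also build instances with no exchange-stable arrangement from two agents, one of whom chases the other \cite[Theorem~8]{BCW}.
Our agents $t$ and $s$ follow this known run-and-chase pattern.
From Kawase and Miyazaki \cite{KM} we take the source problem DHP*, the agents called followers below, the use of a bend to exclude cycles, and the idea of an agent who is willing to swap with almost anyone.
The only result that we use without proof is the NP-completeness of the directed Hamiltonian path problem.

\section{Preliminaries}

Let $A$ be the set of agents.
A {\em preference profile} specifies a rational number $p_a(b)$ for all distinct $a,b\in A$, and it is {\em binary} if these numbers lie in $\{0,1\}$.
An {\em arrangement} $\pi$ is a bijection from $A$ to the vertices of the seat graph, and two agents are {\em neighbors} in $\pi$ if their seats are adjacent.
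The {\em utility} $U_a(\pi)$ is the sum of $p_a(b)$ over the neighbors $b$ of $a$.
Write $\pi_{ab}$ for the result of swapping the seats of $a$ and $b$ in $\pi$.
Note that $a$ and $b$ are neighbors in $\pi_{ab}$ exactly when they are neighbors in $\pi$.
Agent $a$ {\em envies} $b$ if $U_a(\pi_{ab})>U_a(\pi)$, and two agents who envy each other form a {\em blocking pair}.
We call $\pi$ {\em envy-free} if nobody envies anybody, and {\em exchange-stable} if it has no blocking pair.
Either property can be tested by trying all swaps, so EFA and ESA belong to NP.

The {\em $\ell\times m$ grid} has vertex set $\{1,\ldots,\ell\}\times\{1,\ldots,m\}$, with $(i,j)$ adjacent to $(i',j')$ when $|i-i'|+|j-j'|=1$.
Throughout, we fix $\ell\geq 1$ and put
\[
\Delta=\min\{\ell+1,\,4\},
\]
which is the maximum degree of the grid when $m\geq 3$.

As in \cite{KM}, {\em DHP*} denotes the Hamiltonian path problem for directed graphs on vertices $v_1,\ldots,v_n$ in which no arc leaves $v_n$ and every other vertex has an arc to $v_n$.

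\begin{proposition}[\cite{KM}]\label{prop:dhp}
The problem DHP* is NP-hard.
\end{proposition}

\begin{proof}
Deciding whether a directed graph has a Hamiltonian path is NP-complete \cite{GJ}.
Adding a new vertex with an arc from every old vertex does not change the answer, because the new vertex can be appended to any path and can only come last.
\end{proof}

\section{Envy-freeness}\label{sec:ef}

\begin{theorem}\label{thm:ef}
For every fixed $\ell\geq 1$, EFA on $\ell\times m$ grids is NP-complete, even if preferences are binary.
\end{theorem}

Given an instance $G=(V,E)$ of DHP* with $n$ vertices, take the $\ell\times(3n+1)$ grid as the seat graph.
For each $v_i\in V$, create three {\em leaders} $x_i$, $y_i$, $z_i$, and give each leader $\Delta-2$ {\em followers} of his own.
Add one more agent $s$.
This makes $3n(\Delta-1)+1\leq \ell(3n+1)$ agents, and we add {\em dummies} until there are as many agents as seats.
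{\em Favorites} are assigned as follows.
\begin{itemize}
\item The only favorite of $x_i$ is $y_i$, and the only favorite of $y_i$ is $z_i$.
\item The favorites of $z_i$ are the agents $x_j$ with $(v_i,v_j)\in E$.
\item The only favorite of a follower is his leader.
\end{itemize}
Write $t=z_n$.
The agents $s$ and $t$ and the dummies have no favorite.
All other agents have at least one, and we call them {\em active}.
An arrangement is {\em good} if every active agent has a favorite among his neighbors.
Finally, we call $y_n$ and the followers of $t$ the {\em guards}.
There are $\Delta-1$ guards, and $t$ is the only favorite of each.
(The guards and $s$ will matter in Section~\ref{sec:es}.)

\begin{lemma}\label{lem:forward}
If $G$ has a Hamiltonian path, then there is a good arrangement $\sigma$ with the following properties.
\begin{itemize}
\item[(i)] For any two agents $a$ and $b$, at most one neighbor of $a$ in $\sigma_{ab}$ is a favorite of $a$.
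\item[(ii)] In $\sigma$, the neighbors of $t$ are $s$ and the guards, and every neighbor of $s$ other than $t$ is a dummy.
\end{itemize}
\end{lemma}

\begin{proof}
The path ends at $v_n$, so we may number the vertices so that it is $v_1,\ldots,v_n$.
Fill row $\min\{\ell,2\}$ with $x_1,y_1,z_1,\ldots,x_n,y_n,z_n,s$ in this order.
Each seat of this row has exactly $\Delta-2$ adjacent seats in its column.
Put the followers of each leader on these seats, and put the dummies on all remaining seats (Figure~\ref{fig:sigma}).
This arrangement $\sigma$ is good and satisfies (ii).

For (i), each neighbor of $a$ in $\sigma_{ab}$ is either $b$ or a neighbor of $b$ in $\sigma$, so any two of them are within distance two in $\sigma$.
Two distinct favorites of one agent are of the form $x_j$ and $x_k$, and these are at distance at least three in $\sigma$.
\end{proof}

\begin{figure}[htbp]
\[
\renewcommand{\arraystretch}{1.25}
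\begin{array}{|c|c|c|c|c|c|c|c|c|c|c|}\hline
\bullet&\bullet&\bullet&\bullet&\bullet&\bullet&\cdots&\bullet&\bullet&\bullet&\circ\\ \hline
x_1&y_1&z_1&x_2&y_2&z_2&\cdots&x_n&y_n&\,t\,&\,s\,\\ \hline
\bullet&\bullet&\bullet&\bullet&\bullet&\bullet&\cdots&\bullet&\bullet&\bullet&\circ\\ \hline
\circ&\circ&\circ&\circ&\circ&\circ&\cdots&\circ&\circ&\circ&\circ\\ \hline
\end{array}
\]
\caption{The arrangement $\sigma$ for $\ell=4$, with followers $\bullet$ and dummies $\circ$}\label{fig:sigma}
\end{figure}

\begin{lemma}\label{lem:back}
If there is a good arrangement, then $G$ has a Hamiltonian path.
\end{lemma}

\begin{proof}
In a good arrangement, choose for each leader $a\neq t$ a favorite $f(a)$ who sits next to him.
Let $F$ be the directed graph on the leaders with the arcs $(a,f(a))$.
Arcs lead from an $x$ to a $y$, from a $y$ to a $z$, or from a $z$ to an $x$, so the length of every directed cycle of $F$ is a multiple of three.

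A leader $b\neq t$ sits next to his $\Delta-2$ followers and to $f(b)$.
Any $a$ with $f(a)=b$ is a further neighbor, since $F$ has no cycle of length two.
Hence at most one arc enters $b$.
The same holds for $t$, which can be entered only from $y_n$.
As exactly one arc leaves each leader other than $t$, the graph $F$ is a disjoint union of one directed path ending at $t$ and possibly some directed cycles.

Suppose that $C$ is such a cycle.
Each member of $C$ sits next to his predecessor, his successor, and his $\Delta-2$ followers, and therefore next to nobody else.
The seats of $C$ form a cycle in the grid, which must bend somewhere: three consecutive members $a,b,c$ of $C$ occupy three corners of a unit square.
The agent $d$ at the fourth corner is a neighbor of both $a$ and $c$.
If $d$ is not on $C$, then he is a follower of both, which is impossible.
If $d$ is on $C$, then he is the predecessor of $a$ and the successor of $c$, so $C$ has length four, which is also impossible.

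Thus $F$ is a single path through all leaders.
It contains $x_i\to y_i\to z_i$ for every $i$, and each of its other arcs $z_i\to x_j$ comes from an arc $(v_i,v_j)\in E$.
Replacing each triple $x_i,y_i,z_i$ by $v_i$ gives a Hamiltonian path of $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ef}]
Let $p_a(b)=1$ if $b$ is a favorite of $a$, and $p_a(b)=0$ otherwise.
If $G$ has a Hamiltonian path, then $\sigma$ is envy-free: an active agent has utility at least $1$ and obtains at most $1$ from a swap by Lemma~\ref{lem:forward}(i), while all other agents always have utility $0$.

Conversely, every envy-free arrangement is good, since an active agent with no favorite beside him would envy any neighbor of one of his favorites.
Lemma~\ref{lem:back} then yields a Hamiltonian path.
The construction takes polynomial time, so the theorem follows from Proposition~\ref{prop:dhp}.
\end{proof}

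\section{Exchange-stability}\label{sec:es}

\begin{theorem}\label{thm:es}
For every fixed $\ell\geq 1$, ESA on $\ell\times m$ grids is NP-complete, even if all values $p_a(b)$ lie in $\{-4,0,1\}$.
\end{theorem}

\begin{proof}
Keep the grid, the agents, and the favorites of Section~\ref{sec:ef}, and use the profile in Table~\ref{table:es}.
It differs from the binary profile only in the values given to $s$ and $t$.
By Proposition~\ref{prop:dhp}, it suffices to show that an exchange-stable arrangement exists if and only if $G$ has a Hamiltonian path.

\begin{table}[htbp]
\centering
\begin{tabular}{c|c|c|c}\hline\hline
 & $-4$ & $1$ & $0$ \\ \hline
an active agent & $s$ & $t$ and his favorites & everyone else \\ \hline
a dummy & $s$ & nobody & everyone else \\ \hline
$t$ & nobody & $s$ & everyone else \\ \hline
$s$ & $t$ & nobody & everyone else \\ \hline
\end{tabular}
\caption{The values that the agent in each row gives to the others}\label{table:es}
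\end{table}

Suppose first that $G$ has a Hamiltonian path, and take $\sigma$ from Lemma~\ref{lem:forward}.
By (ii), $t$ and the guards have utility $1$, the most they can have, so they belong to no blocking pair.

Any other active agent $a$ sits next to a favorite and not next to $s$, so he has utility at least $1$.
Let him swap with an agent $b$ who is neither $t$ nor a guard.
If $b=s$, then $a$ obtains utility $1$ by (ii).
If $b\neq s$, then $a$ does not become a neighbor of $t$ by (ii), and so he obtains at most $1$ by (i).
Hence $a$ belongs to no blocking pair either.

Only $s$ and the dummies remain.
A dummy gains only by ceasing to be a neighbor of $s$.
Swapping with $s$ does not achieve this, and another dummy cannot gain by taking his seat next to $s$.
So $\sigma$ is exchange-stable.

Conversely, let $\pi$ be exchange-stable.
We show in three steps that $\pi$ is good.

{\bf\boldmath Step 1. $s$ and $t$ are neighbors.}
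If not, take any neighbor $a$ of $s$.
His utility is at most $-4+3<0$.
Swapping $a$ and $t$ moves $a$ away from $s$, which makes his utility nonnegative, and it raises the utility of $t$ from $0$ to $1$.
So $a$ and $t$ would form a blocking pair.

{\bf\boldmath Step 2. Every active agent sits next to $t$ or next to a favorite.}
Suppose that an active agent $a$ does neither, and swap $a$ and $s$.
By Step~1, the utility of $s$ rises from $-4$ to $0$.
Agent $a$ had no neighbor of value $1$ and now has one, namely $t$.
His only negative value is for $s$, and the swap does not change whether he is next to $s$.
So $a$ gains as well, and $a$ and $s$ would form a blocking pair.

{\bf\boldmath Step 3. Every active agent sits next to a favorite.}
The only favorite of a guard is $t$, so by Step~2 all $\Delta-1$ guards sit next to $t$.
So does $s$, by Step~1, and thus $t$ has no other neighbor.
By Step~2 again, every active agent who is not a guard also sits next to a favorite.

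Hence $\pi$ is good, and $G$ has a Hamiltonian path by Lemma~\ref{lem:back}.
\end{proof}

\section{Conclusion}

We obtained the NP-completeness of EFA and ESA on $\ell\times m$ grids, for every fixed $\ell\geq 1$, from a single construction.
The reductions are polynomial in both $n$ and $\ell$, so choosing $\ell=3n+1$ gives the same results for square grids.
Our proof for ESA relies on a negative value, and it does not determine the complexity of ESA on grids with binary preferences.

\end{document}
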